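\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newcommand{\defemph}[1]{\textbf{#1}}

\begin{document}

\title{Paradoxical social networks with product choice:\\
minimal examples and recognition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a social network game each player buys one product or none, and benefits
from the neighbours who buy the same product. Apt, Markakis and Simon defined
four kinds of networks that react paradoxically when one player gains or loses
an option: vulnerable, fragile, ineffective and unsafe ones. Raskin and
Nikitenkov completed the proof that all four kinds exist, with a vulnerable
network of 32 players.

We find the exact minimal sizes in the model of Raskin and Nikitenkov, on
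graphs without loops. They are $9$, $9$, $4$ and $9$ players, respectively.
Moreover, a single network of nine players, with eleven products, has all four
properties.

We also prove that each of the four properties is PSPACE-complete to
recognise, even with three products, equal prices and polynomially bounded
integer weights.
\end{abstract}

\section{Introduction}

An additional option can start a chain of selfish decisions that harms every
participant of a game. The classical instance is Braess's paradox
\cite{braess}, where a new road slows down all the drivers.

Social network games, introduced by Simon and Apt \cite{SA}, have the opposite
kind of interaction: a player gains when his neighbours share his choice.
Simon and Apt proved that the existence of a Nash equilibrium in these games
is NP-complete, and that several convergence properties are coNP-hard. Apt,
Markakis and Simon \cite{AMS} defined four types of paradoxical networks and
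constructed three of them. They asked whether there is a vulnerable network,
that is, one where a new option inevitably makes everybody strictly worse off.
If players are obliged to buy a product, four players are enough for this
\cite{AS}. For players who may refuse, the question was answered by Raskin and
Nikitenkov \cite{RN}. Their vulnerable network is built around a ``cascade''
and has at least 32 players. By joining four cascades they also obtained a
network, with more than 120 players, that is of all four types at once.

We strengthen the existence theorem of \cite{RN} in two ways, keeping the
model of that paper. First, we determine exactly for which numbers of players
each paradox is possible. We describe one weighted graph on nine nodes, called
a carousel, that carries all four paradoxes. We then prove that no network
with eight or fewer players is vulnerable, fragile or unsafe, whatever its
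weights, prices and products are. For ineffective networks the four-player
example of \cite{AMS} turns out to be minimal.

Second, we show that deciding whether a given network has any one of the four
properties is PSPACE-complete, already for three products. We are not aware of
earlier results on the complexity of these four problems.

\section{Basic definitions}

\subsection{Networks}

\begin{Def}
A \defemph{social network} $S$ consists of a set $V$ of $N\geqslant1$ players,
a finite set $\Pi$ of \defemph{products}, and the following data:
\begin{itemize}
\item a weight $\omega(u,v)\geqslant0$ of the edge from $u$ to $v$, for all
distinct $u,v\in V$ (there are no loops, and zero means that the edge is
absent);
\item a set $P(v)\subseteq\Pi$ of products \defemph{available} to each
player $v$;
\item a \defemph{price} $\theta(v,X)>0$ for each $X\in P(v)$.
\end{itemize}
\end{Def}

\begin{Def}
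An \defemph{expansion} of $S$ makes one more product available to one player,
at some positive price. A \defemph{contraction} of $S$ takes one product away
from one player.
\end{Def}

\subsection{The game}

A strategy of a player is an available product or \defemph{refusal}. A
\defemph{position} assigns a strategy to every player. In a given position,
the \defemph{support} of a product $X$ for a player $v$ is the sum of
$\omega(u,v)$ over the users $u\ne v$ of $X$. The \defemph{value} of $X$ for
$v$ is its support minus $\theta(v,X)$, and the value of refusal is $0$. The
\defemph{payoff} $p_v(s)$ is the value of the strategy of $v$ in the position
$s$. A strategy of maximal value is a \defemph{best response}.

\begin{Def}
An \defemph{improvement} is a switch of one player to a strategy of strictly
larger value. A position with no improvements is a (Nash)
\defemph{equilibrium}. An \defemph{improvement path} is a maximal sequence of
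improvements, so it is either infinite or ends in an equilibrium.
\end{Def}

Since refusal is always allowed, payoffs in an equilibrium are non-negative.
If a contraction takes away the product that a player is using, we follow the
convention of \cite{AMS}: this player moves first and may choose any remaining
strategy, including refusal.

\section{The four paradoxes}

We write $s>s'$ if $p_v(s)>p_v(s')$ for every player $v$.

\begin{Def}
A network $S$ is \defemph{vulnerable} if it has an equilibrium $s$ and an
expansion $S'$ such that every improvement path in $S'$ from $s$ is finite and
ends in a common equilibrium $s'$ of $S$ and $S'$ with $s'<s$. It is
\defemph{ineffective} if the same holds with a contraction $S'$ and with
$s'>s$.
\end{Def}

\begin{Def}
A network $S$ is \defemph{fragile} if it has an equilibrium $s$ and an
expansion $S'$ such that every improvement path in $S'$ from $s$ is infinite.
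It is \defemph{unsafe} if the same holds with a contraction $S'$.
\end{Def}

These are the notions of \cite{RN}. In \cite{AMS} they are called
$\forall s$-vulnerable, $\forall s$-inefficient, $\forall$-fragile and
$\forall$-unsafe.

\begin{Theorem}[on the number of players]\label{th:size}\leavevmode
\begin{enumerate}
\item[(a)] For every $N\geqslant9$ there are a vulnerable, a fragile and an
unsafe network with $N$ players, three products and all prices equal to~$1$.
\item[(b)] For every $N\geqslant9$ there is a network with $N$ players and
eleven products that is at once vulnerable, fragile, ineffective and unsafe.
\item[(c)] No network with $N\leqslant8$ players is vulnerable, fragile or
unsafe.
\item[(d)] An ineffective network with $N$ players exists if and only if
$N\geqslant4$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[on recognition]\label{th:pspace}
For each of the four properties, it is PSPACE-complete to decide whether a
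network with rational weights and prices has this property. This remains true
for networks with three products in which all prices are equal and all weights
and prices are integers bounded by a polynomial in $N$.
\end{Theorem}

The payoffs in \cite{SA,AMS} differ from those of \cite{RN} in one point: a
player without incoming edges receives a positive constant for any product.
Our examples and reductions have no such players, so after scaling they work
in that model too. Such a player cannot occur in a vulnerable network, since
his equilibrium payoff is fixed. Hence nine is the minimal size of a
vulnerable network in both models. The lower bounds for the other three types
are claimed only for the payoffs defined above.

We begin with the graph used in the nine-player examples.
Theorem~\ref{th:size} is proved in Sections~\ref{sec:examples}
and~\ref{sec:eight}, and Theorem~\ref{th:pspace} in
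Sections~\ref{sec:machine} and~\ref{sec:recognition}.

\section{A carousel}\label{sec:carousel}

\subsection{The graph}

The \defemph{carousel} is the graph on the players $1,\dots,9$ given by the
second column of the table below, with weights in parentheses.

In this section there are three products $A,B,C$, all prices equal $1$, and
each player has two available products, an \defemph{old} one and a
\defemph{new} one. Let $o_v$ and $n_v$ be the indicators that $v$ uses his old
and his new product. The last two columns express the supports through these
indicators.

\begin{center}\small
\begin{tabular}{c|l|cc|l|l}
$v$ & edges come from & old & new & support of old & support of new\\ \hline
1 & 2\,(2), 9\,(3) & $A$ & $B$ & $2o_2$ & $3o_9$\\
2 & 1\,(3), 3\,(2), 6\,(2) & $A$ & $C$ & $3o_1$ & $2n_3+2o_6$\\
3 & 4\,(3), 2\,(2), 5\,(2) & $B$ & $C$ & $3o_4$ & $2n_2+2o_5$\\
4 & 3\,(3), 5\,(2), 8\,(2) & $B$ & $A$ & $3o_3$ & $2n_5+2o_8$\\
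5 & 6\,(3), 4\,(2), 7\,(2) & $C$ & $A$ & $3o_6$ & $2n_4+2o_7$\\
6 & 5\,(3), 7\,(2), 1\,(2) & $C$ & $B$ & $3o_5$ & $2n_7+2n_1$\\
7 & 8\,(3), 6\,(2), 9\,(2) & $A$ & $B$ & $3o_8$ & $2n_6+2o_9$\\
8 & 7\,(3), 1\,(2), 3\,(2) & $A$ & $C$ & $3o_7+2o_1$ & $2n_3$\\
9 & 4\,(8), 8\,(7), 7\,(4), 1\,(2) & $B$ & $C$ & $8o_4+4n_7+2n_1$ & $7n_8$
\end{tabular}
\end{center}

The players will move in numerical order. An even player moves because his
predecessor has left him. The players $3,5,7,9$ move in order to follow their
predecessors. In the cascade of \cite{RN}, a separate family of edges produces
the losses. Here the edges that force the moves produce the losses as well.

\subsection{One turn of the carousel}

For $0\leqslant k\leqslant9$, let $s^k$ be the position in which the players
$1,\dots,k$ use their new products and the others use their old ones. Let
$s^*$ be obtained from $s^9$ when player $1$ refuses.

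\begin{lemma}[on the turn]\label{l:turn}
Every improvement path from $s^0$ passes through $s^1,\dots,s^9$ and ends in
$s^*$. Its only freedom is that an even player may refuse immediately before
taking his new product.
\end{lemma}

\begin{proof}
The supports in the positions $s^k$, written as old/new, are as follows.
\begin{center}\small
\begin{tabular}{c|cccccccccc}
$v$ & $s^0$&$s^1$&$s^2$&$s^3$&$s^4$&$s^5$&$s^6$&$s^7$&$s^8$&$s^9$\\ \hline
1&\textbf{2/3}&2/3&0/3&0/3&0/3&0/3&0/3&0/3&0/3&\textbf{0/0}\\
2&3/2&\textbf{0/2}&0/2&0/4&0/4&0/4&0/2&0/2&0/2&0/2\\
3&3/2&3/2&\textbf{3/4}&3/4&0/4&0/2&0/2&0/2&0/2&0/2\\
4&3/2&3/2&3/2&\textbf{0/2}&0/2&0/4&0/4&0/4&0/2&0/2\\
5&3/2&3/2&3/2&3/2&\textbf{3/4}&3/4&0/4&0/2&0/2&0/2\\
6&3/0&3/2&3/2&3/2&3/2&\textbf{0/2}&0/2&0/4&0/4&0/4\\
7&3/2&3/2&3/2&3/2&3/2&3/2&\textbf{3/4}&3/4&0/4&0/2\\
8&5/0&3/0&3/0&3/2&3/2&3/2&3/2&\textbf{0/2}&0/2&0/2\\
9&8/0&10/0&10/0&10/0&2/0&2/0&2/0&6/0&\textbf{6/7}&6/7
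\end{tabular}
\end{center}
In each column only the player with the bold entry can improve. So for
$1\leqslant j\leqslant 9$ the only player who can move in $s^{j-1}$ is $j$. He
can take his new product, and for even $j$ he can also refuse.

Suppose that an even player $j$ refuses, so that $o_j=n_j=0$. No row of the
first table contains both $o_j$ and $n_j$. If the row of a player $v\ne j$
does not contain $o_j$, his supports are the same as in $s^{j-1}$, and he
cannot improve. If it contains $o_j$, then $v\ne j+1$ and his supports are the
same as in $s^j$, so again he cannot improve. Thus the next move is made by
$j$ and leads to $s^j$.

In $s^9$ both products have value $-1$ for player $1$, so his only improvement
is refusal. This changes the supports of player $6$ to $0/2$ and those of
player $9$ to $4/7$, and changes nothing else. Therefore $s^*$ is an
equilibrium.
\end{proof}

\section{Minimal examples of paradoxical networks}\label{sec:examples}

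Unless stated otherwise, the graph is the carousel and the prices equal $1$.
We write $[\,\cdot\,]$ for the indicator of a condition.

\subsection{A vulnerable network}\label{ss:vul}

Take the products of Section~\ref{sec:carousel}, but let $P(1)=\{A\}$.

\begin{proof}
The position $s^0$ is an equilibrium. Give $B$ to player $1$. By
Lemma~\ref{l:turn} every improvement path ends in $s^*$. Player $1$ refuses in
$s^*$, so this is also an equilibrium of the original network. The payoffs
fall from $(1,2,2,2,2,2,2,4,7)$ to $(0,1,1,1,1,1,1,1,6)$.
\end{proof}

\subsection{A fragile network}\label{ss:fra}

We place the triangle of \cite[Example 2]{SA} on the players $1,8,9$. Let
\begin{gather*}
P(2)=P(3)=\{A\},\quad P(4)=P(5)=\{B\},\quad P(6)=P(7)=\{C\},\\
P(1)=\{A\},\quad P(8)=\{A,C\},\quad P(9)=\{B,C\}.
\end{gather*}

\begin{proof}
Let the players $2,\dots,7$ use their products. They support each other in
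pairs and never move. The supports for the other players are
\[
\begin{array}{lll}
\text{player 1:} & A\colon 2, & B\colon 3[9\text{ uses }B];\\
\text{player 8:} & A\colon 2+2[1\text{ uses }A], & C\colon 3;\\
\text{player 9:} & B\colon 8+2[1\text{ uses }B], & C\colon 4+7[8\text{ uses }C].
\end{array}
\]
We get an equilibrium when $1,8,9$ use $A,A,B$.

Give $B$ to player $1$, and suppose that a path ends in an equilibrium. None
of the three players refuses there. If $1$ uses $A$, then $8$ uses $A$, then
$9$ uses $B$, and $1$ prefers $B$. If $1$ uses $B$, then $8$ uses $C$, then
$9$ uses $C$, and $1$ prefers $A$. Both cases are contradictory.
\end{proof}

\subsection{Ineffective networks}\label{ss:ine}

Let $P(1)=P(4)=P(9)=\{B\}$, and let the other players have $A$ and $B$. Put
$\theta(1,B)=2$ and $\theta(3,B)=1/2$. These prices are chosen with
Section~\ref{ss:all} in mind.

\begin{proof}
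Let $1$ and $9$ use $B$, let $4$ refuse, and let the others use $A$. This is
an equilibrium with payoffs $(1,3,3,0,4,4,4,4,1)$. Take $A$ away from player
$2$. He adopts $B$, possibly after refusing, and until then nobody else can
improve.

From then on nobody adopts $A$ and nobody leaves $B$. Indeed, as long as this
holds, the values of $A$ do not rise and those of $B$ do not fall. So a player
who has left $A$ does not want it back, and every user of $B$ has a positive
payoff. Hence all paths are finite.

In the final equilibrium $1,2,9$ use $B$. For player $3$ the value of $B$ is
at least $3/2$ and that of $A$ is at most $1$, so he uses $B$, and then so
does $4$. For $8,7,6,5$, taken in this order, $B$ gets at least $4$ of the
total incoming weight $7$. So everybody uses $B$. This is an equilibrium of
both networks, with payoffs $(3,6,13/2,6,6,6,6,6,20)$.
\end{proof}

We also recall a four-player example, following \cite[Example 10]{AMS}. The
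players $1,2$ have only $B$, and the players $3,4$ have $A$ and $B$. The edges
$1\leftrightarrow2$, $3\leftrightarrow4$, $1\leftrightarrow3$, $1\to4$ and
$3\to2$ have weight $2$. In the equilibrium $(B,B,A,A)$ all payoffs are $1$.
When player $3$ loses $A$, every path ends in $(B,B,B,B)$, where all payoffs
are $3$.

\subsection{An unsafe network}\label{ss:uns}

Take the products of Section~\ref{ss:fra}, but let $P(1)=\{A,B\}$ and
$P(9)=\{A,B,C\}$.

\begin{proof}
Let $2,\dots,7$ use their products, and let $1,8,9$ use $A$. The supports of
$A$ for these three players are $5,4,9$, and their best alternative products
have supports $0,3,8$. So this is an equilibrium. Taking $A$ away from player
$9$ gives the expanded network of Section~\ref{ss:fra}, where no equilibrium
can be reached while $2,\dots,7$ use their products.
\end{proof}

\subsection{Larger networks, and all four paradoxes together}\label{ss:all}

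To any of the examples we may add a player who has only $B$, at price $1$, and
whose only edge comes from player $4$ and has weight $2$. He starts at his
best response, affects nobody and moves at most once. His payoff falls from
$1$ to $0$ in the vulnerable example, and rises from $0$ to $1$ in the
ineffective ones. Adding any number of such players proves
Theorem~\ref{th:size}(a) and the existence statement in (d).

\begin{proof}[Proof of Theorem~\ref{th:size}(b)]
The four carousel examples, enlarged to $N$ players, have the same weighted
graph. Rename their $3+3+2+3$ products so that all are distinct. Give each
player all the products he has in the four examples, at the same prices. When
we follow one example, we call the products of the other three \emph{foreign}.

A foreign product that nobody uses has value at most $-1$. The only exception
is the product $B$ of the ineffective example, which has value $-1/2$ for
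player $3$. No payoff on the paths considered above is below $-1$, and in the
other three examples the payoff of player $3$ is always positive. Hence an
unused foreign product is never an improvement.

It remains to consider the first move after a contraction, where a foreign
product may be chosen. In the ineffective example this move is made by player
$2$. His edges lead to $1$ and $3$. Both have payoff $1$ after this move, and
the foreign product has value at most $1$ for them.

In the unsafe example the first move is made by player $9$. His edges lead to
$1$ and $7$, who both have payoff $1$ after this move. For player $7$ the
foreign product has value at most $1$. The only foreign product common to $9$
and $1$ is the product $B$ of the ineffective example, and its value for
player $1$ is at most $3-2=1$.

In both cases nobody else can move until the first player gives up the foreign
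product. After that the path is one of those already analysed.
\end{proof}

\section{Networks with at most eight players}\label{sec:eight}

Weights, prices and the number of products are now arbitrary. Each paradox is
a statement about all improvement paths, so one suitable path is enough to
refute it. We will use paths on which refusals have priority.

\subsection{Clean positions}

\begin{Def}
A position is \defemph{clean} if no payoff is negative. \defemph{Cleaning}
lets players with negative payoffs refuse, one at a time, until the position
is clean. A \defemph{step to $Y$} from a clean position is an improvement in
which a player adopts $Y$, followed by cleaning. It is a \defemph{best step}
if $Y$ is a best response of that player. A product is \defemph{stable} if it
is a best response for each of its users.
\end{Def}

\begin{lemma}[on steps]\label{l:steps}
The following hold in a clean position.
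\begin{enumerate}
\item Every product in use has at least two users, and every improvement is a
switch to a product in use.
\item In a step, only users of the mover's former product are cleaned. If that
product had exactly two users, it goes out of use.
\item A stable product $Y$ remains stable after a best step to $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
A product with no support has negative value, which gives the first claim.
During a step to $Y$, only the values of the mover's former product can fall,
and only the values of $Y$ can rise. This gives the other two claims.
\end{proof}

The next lemma adapts the argument by phases from \cite[Theorem 4]{SA} and
\cite[Theorem 6]{AMS}. It holds for any number of players.

\begin{lemma}[on two products]\label{l:two}
From a clean position with at most two products in use, an equilibrium can be
reached by improvements.

Moreover, let $U$ be a non-empty set of users of a product $X$ in this
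position, and suppose that
\[
\pi_v=\sum_{u\in U\setminus\{v\}}\omega(u,v)-\theta(v,X)\geqslant0
\qquad\text{for all }v\in U.
\]
Then the equilibrium can be chosen so that some $v\in U$ has payoff at least
$\pi_v$.
\end{lemma}

\begin{proof}
Let the products in use be among $X$ and $Y$. Make steps to $X$ as long as
possible, and then steps to $Y$ as long as possible. Each phase is finite,
because the set of users of its product grows.

After the first phase nobody can improve by adopting $X$. During the second
phase the values of $X$ do not rise, the payoffs of the players outside $X$ do
not fall, and a player leaves $X$ only for something better. So at the end
nobody can improve by adopting $X$ or $Y$. By Lemma~\ref{l:steps} we have an
equilibrium.

While all members of $U$ use $X$, each $v\in U$ has payoff at least $\pi_v$.
If this lasts to the end, we are done. Otherwise let $v$ be the first member
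of $U$ to leave $X$. This happens in the second phase, and not by cleaning,
since $\pi_v\geqslant0$. So $v$ adopts $Y$ with a payoff above $\pi_v$, and
his payoff never falls afterwards.
\end{proof}

In particular, no network with two products is fragile or unsafe. By
\cite[Theorem 6]{AMS} none is vulnerable either. So for these three types the
number of products in Theorem~\ref{th:size}(a) and Theorem~\ref{th:pspace}
cannot be reduced.

\subsection{Three products}

Call a clean position \defemph{terminal} if it is an equilibrium or has at
most two products in use. A sequence of steps \defemph{keeps} a product if
none of the players who use it at the start of the sequence ever leaves it.

\begin{lemma}[on a stable product]\label{l:three}
Let $N\leqslant8$, and let $s$ be a clean position in which a product $B$ is
stable and has at least three users. Then some sequence of steps leads from
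$s$ to a terminal position and keeps a product $X$, where either $X=B$, or
some player can improve in $s$ by adopting $X$.
\end{lemma}

\begin{proof}
Since $3+2+2+2>8$, at most three products are in use in $s$, and steps do not
introduce new ones. We use two observations about a non-terminal position with
three products in use.

\begin{enumerate}
\item[(i)] If a product with two users is not stable, then a step by one of
these users gives a terminal position and keeps the other two products.
\item[(ii)] If a stable product has at least four users, then one step gives a
terminal position and keeps this product. Indeed, the other two products have
two users each and nobody refuses. So one of these products is not stable, and
(i) applies.
\end{enumerate}

We may therefore assume that $s$ is not terminal, that $B$ has exactly three
users, and that every product with two users is stable. Make any best step,
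and call the result $t$. The mover was not using $B$, so $B$ is kept. If $t$
is terminal, we are done. If the step was to $B$, we finish by
Lemma~\ref{l:steps} and (ii).

Otherwise the step was to a product $Y\ne B$, and a third product $Z$ is still
in use. In $t$ the product $B$ has three users, $Y$ has at least three, and
$Z$ has at least two. So these numbers are exactly $3,3,2$, and nobody
refuses. In $s$ the product $Y$ had two users and was stable, so it is stable
in $t$. If $Z$ is not stable in $t$, we finish by (i), keeping $B$.

In the remaining case some user of $B$ can improve in $t$. He could not
improve in $s$. Since then his payoff has not changed, and only the value of
$Y$ can have risen. So $Y$ is his best response. After his step $Y$ is stable
and has four users, including its two users in $s$. This position is terminal,
or (ii) applies. In either case the lemma holds with $X=Y$.
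\end{proof}

\begin{lemma}[on reaching an equilibrium]\label{l:acyclic}
If $N\leqslant8$, then a finite improvement path starts from every position.
\end{lemma}

\begin{proof}
Suppose that no equilibrium can be reached from some position, and clean this
position. By Lemmas~\ref{l:two} and~\ref{l:three}, in every clean position
reachable from it at least three products are in use, and no stable product
has three or more users.

If four products are in use, each has two users and nobody refuses, so any
step removes a product. We may thus assume that exactly three are in use. From
now on no step can remove a product, so every product with two users is
stable. A best step to such a product would give a stable product with three
users. Hence every best step goes to a product that already has at least three
users.

After one best step the numbers of users are therefore $4,2,2$, and nobody
refuses. The two smaller products are stable. So the next best step leaves the
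largest product and goes to a product with two users, a contradiction.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:size}(c)]
Lemma~\ref{l:acyclic}, applied to the modified network, excludes fragile and
unsafe networks.

Suppose that an equilibrium $s$ and an expansion giving a product $B$ to a
player $v$ show that the network is vulnerable. All payoffs in $s$ are
positive, because they exceed the payoffs in an equilibrium. In particular,
$v$ uses some product $A$. The position $s$ is not an equilibrium of the
expanded network, and its only improvement is the switch of $v$ to $B$. Make
this best step, and call the result $t$. By Lemma~\ref{l:steps}, the product
$B$ is stable in $t$ and has at least three users, and the step keeps every
product except $A$.

Nobody can improve in $t$ by adopting $A$. Indeed, the values of $A$ have not
risen, the players who did not use $A$ in $s$ have lost nothing, and those who
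left $A$ did so for something better.

Apply Lemma~\ref{l:three} to $t$. We reach a terminal position while keeping a
product $X\ne A$ that is in use in $t$, and hence in $s$. Let $U$ be the set
of users of $X$ in $s$. All of them use $X$ in the terminal position, so their
payoffs are at least those in $s$. If this position is not an equilibrium,
continue by Lemma~\ref{l:two}, where $\pi_u=p_u(s)$. In both cases we obtain
an improvement path at whose end some player is no worse off than in $s$. This
is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}(d)]
It remains to exclude $N\leqslant3$. In this case an equilibrium $s$ has at
most one product in use. If a contraction takes from a player a product that
he is not using, then $s$ remains an equilibrium and nobody gains. Otherwise
let this player refuse, clean the position, and apply Lemma~\ref{l:two}. No
new product comes into use, so he ends with payoff $0$ and has not gained.
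\end{proof}

\section{A machine}\label{sec:machine}

For Theorem~\ref{th:pspace} we need a network that performs a computation
correctly whatever the order of improvements. Computation by asynchronous
threshold networks was studied by Orponen \cite{orponen}. We use a standard
design from asynchronous circuits, a pipeline of Muller C-elements (see
\cite{sutherland}) closed into a ring, and verify it directly.

In this section and the next, the products are $A,B,C$, and all prices equal a
positive integer $\theta$.

\subsection{Spirits, gates and relays}

As in \cite{RN}, each product $X$ has two \defemph{spirits}
$\alpha_X,\alpha'_X$. Only $X$ is available to them, and they are joined in
both directions by edges of weight $\theta+1$. Once both use $X$, neither
wants to move. Giving a player a \defemph{bonus} $\beta$ for $X$ means drawing
an edge of weight $\theta+\beta$ to him from $\alpha_X$. While the spirits use
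their products, the value of $X$ for this player is $\beta$ plus the support
from the other players.

A \defemph{gate} has the products $A$ (``off'') and $B$ (``on''). It is
specified by a rule $\sum_u\lambda_u[u\text{ is on}]\geqslant k$, where
$\lambda_u$ and $k$ are positive integers and the inputs $u$ are other players
with the products $A,B$. The gate has an edge of weight $\lambda_u$ from each
input, a bonus $1+\sum_u\lambda_u$ for $B$, and a bonus $2k$ for $A$. If no
input refuses, the value of $B$ minus the value of $A$ equals
\[
2\Bigl(\sum_u\lambda_u[u\text{ is on}]-k\Bigr)+1 .
\]
So the gate strictly prefers to be on when its rule holds, and to be off
otherwise.

A \defemph{relay} $R(u;X,Y)$ has the products $X$ and $Y$, a bonus $1$ for
$X$, a bonus $2$ for $Y$, and an edge of weight $2$ from a player $u$ to whom
$Y$ is not available. The value of $Y$ is $2$. The value of $X$ is $3$ if $u$
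uses $X$, and $1$ otherwise. This is the combination of a control edge and an
inclination edge from \cite{RN}.

Both products of a gate or a relay have positive value while the spirits use
their products, so these players do not refuse.

\subsection{Arrangement of the machine}

Fix a PSPACE-complete language $L$ and a deterministic one-tape Turing machine
that works in polynomial space and halts exactly on the words of $L$. For an
input $w$, write its configurations as cyclic words $c=(c_i)$,
$i\in\mathbb Z_m$, over a fixed alphabet, with the state attached to the
scanned cell. Here $m\geqslant3$ is polynomial in $|w|$. The successor $c^+$
of a non-halting configuration is given by a local rule
$c^+_i=\delta(c_{i-1},c_i,c_{i+1})$, where $\delta$ is defined on all triples.
We call $(c_{i-1},c_i,c_{i+1})$ the \defemph{window} of $c$ at $i$. We may
assume that the initial configuration $c^0$ is not halting.

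The \defemph{machine} has three stages $j\in\mathbb Z_3$. For every cell $i$
and every triple $\tau=(\tau_{-1},\tau_0,\tau_1)$ of symbols that contains no
halting state, stage $j$ has two \defemph{data gates} $x_{j,i,\tau}$ and
$y_{j,i,\tau}$. When $y_{j,i,\tau}$ is on, we say that it \defemph{declares}
the symbol $\delta(\tau)$ in cell $i$. Let $\kappa_{j,i,\tau}$ be the number
of $y$-gates of stage $j-1$ that declare $\tau_r$ in cell $i+r$, summed over
$r\in\{-1,0,1\}$.

Each stage also has two gates $d_j,f_j$ and three relays $g_j,h_j,e_j$. In the
following rules the name of a player stands for the indicator that he is on:
\[
\begin{array}{ll}
x_{j,i,\tau}\colon\ \kappa_{j,i,\tau}+e_j+3y_{j,i,\tau}\geqslant4,\qquad &
y_{j,i,\tau}\colon\ x_{j,i,\tau}\geqslant1,\\[1mm]
d_j\colon\ \sum_{i,\tau}y_{j,i,\tau}+(m-1)f_j\geqslant m, &
f_j\colon\ d_j\geqslant1.
\end{array}
\]
The relays are
\[
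g_j=R(f_j;B,C),\qquad h_j=R(g_j;C,A),\qquad e_{j-1}=R(h_j;A,B).
\]
When these three relays play best responses, $e_{j-1}$ is on exactly when
$f_j$ is off. The gates and relays of the three stages are called the
\defemph{machine players}.

For a non-halting configuration $c$, define a position $M(j,c)$ as follows.
The spirits use their products. The gates that are on are $d_j$, $f_j$, and
the gates $x_{j,i,\tau},y_{j,i,\tau}$ for which $\tau$ is the window of $c$ at
$i$. The relays play best responses, so $e_j$ and $e_{j+1}$ are on and
$e_{j+2}$ is off. The \defemph{starting position} is $M^0=M(0,c^0)$.

\begin{lemma}[on the machine]\label{l:machine}
If $w\in L$, every improvement path from $M^0$ is finite. If $w\notin L$,
every such path is infinite.
\end{lemma}

\begin{proof}
We follow an arbitrary path from $M(j,c)$ through four phases.

\emph{Phase 1.} Stage $j$ declares exactly the symbols of $c^+$. Hence
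$\kappa_{j+1,i,\tau}=3$ if $\tau$ is the window of $c^+$ at $i$, and
$\kappa_{j+1,i,\tau}\leqslant2$ otherwise. The $x$-gates of stage $j+1$ that
belong to these windows switch on, and each is followed at some point by its
$y$-gate.

No other data gate can move. In stage $j$ we have $\kappa=0$ and $e_j=1$, so
the rule of an $x$-gate holds exactly when its $y$-gate is on. In stage $j+2$
we have $\kappa\leqslant3$, while $e_{j+2}$ and the $y$-gates are off. The
gate $d_{j+1}$ waits until $m$ of the $y$-gates of its stage are on.

If $c^+$ is halting, some of its windows have no gates. Then $d_{j+1}$ never
moves, and the path ends with this phase. Otherwise it continues as follows.

\emph{Phase 2.} The players $d_{j+1},f_{j+1},g_{j+1},h_{j+1},e_j$ switch in
this order, each being the only one who can move. Now $e_j$ is off.

\emph{Phase 3.} The left-hand sides in the rules of the $x$-gates of stage $j$
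are now at most $3$. Those gates that are on switch off, and each is followed
at some point by its $y$-gate.

In stage $j+1$ the gates that are on stay on, because $e_{j+1}$ is on. The
others stay off, because their numbers $\kappa$ only decrease. Nothing changes
for stage $j+2$. The gate $d_j$ waits until all $y$-gates of stage $j$ are
off.

\emph{Phase 4.} The players $d_j,f_j,g_j,h_j,e_{j+2}$ switch in this order,
each being the only one who can move. The resulting position is $M(j+1,c^+)$.

The lemma follows by induction along the computation.
\end{proof}

\subsection{Holding and releasing the machine}

Let $K\geqslant5$ be an integer that exceeds $1+2\sum_u\lambda_u$ and
$2k+\sum_u\lambda_u$ for every gate. It can be chosen polynomial in $m$ and
independent of $\theta$. While the spirits use their products, the values of
both products of a machine player lie strictly between $0$ and $K$. The total
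weight that he receives from other machine players is also less than $K$.

We will draw additional edges to the machine players, adding weights if an
edge is already present. The support coming through the additional edges is
called \defemph{extra}. Let a machine player use $X$ in $M^0$, and let $Y$ be
his other product. He is \defemph{held} if the extra support of $X$ exceeds
that of $Y$ by at least $K$. He is \defemph{free} if the two extra supports
are equal. For a held player, $X$ is the only best response, whatever the
other machine players do.

\begin{lemma}[on release]\label{l:release}
Consider an improvement path in a larger network, on which the machine starts
in $M^0$ and the spirits keep their products. Suppose that every machine
player is always held or free, and that a free player remains free. If
$w\in L$, the machine players make finitely many moves. If $w\notin L$, the
path cannot end in a position where all of them are free.
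\end{lemma}

\begin{proof}
A held player has not yet moved and cannot improve. A free player has the same
improvements as in the isolated machine. So the moves of the machine players
form a sequence of improvements of the isolated machine from $M^0$, and
Lemma~\ref{l:machine} applies.
\end{proof}

\section{Recognising paradoxical networks}\label{sec:recognition}

We now prove Theorem~\ref{th:pspace}, starting with membership in PSPACE.

Scale the weights and prices to integers, and let $W$ be their total sum. The
price of an added product matters only through comparisons with integers not
exceeding $W$. So it suffices to try the prices $1/2,1,3/2,\dots,W+1$. We can
enumerate these expansions, all contractions and all equilibria in polynomial
space. For each choice, the definitions ask which equilibria can be reached,
and whether a cycle of improvements can be reached. These are reachability
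questions in a graph whose vertices have polynomial length, and they are
decidable in polynomial space by Savitch's theorem \cite{savitch}.

For hardness we use three networks, each built from $w$ in polynomial time.
The definitions allow any equilibrium and any modification, so in each case we
must also exclude unintended paradoxes.

\subsection{Vulnerable networks}

Let $\theta=1$. Take the spirits, the machine and the network of
Section~\ref{ss:vul}. Add three \defemph{locks} $z_A,z_B,z_C$, where $z_X$ has
only the product $X$. They receive edges of weight $2$ from the carousel
players $2,3,5$, respectively. From $z_X$ draw edges of weight $1$ to both
spirits of $X$, and edges of weight $K$ to all machine players who use $X$ in
$M^0$.

\begin{lemma}\label{l:redvul}
This network is vulnerable if and only if $w\in L$.
\end{lemma}

\begin{proof}
Let $w\in L$. Put the carousel in $s^0$ and the machine in $M^0$, and let the
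locks use their products. This is an equilibrium. Give $B$ to player $1$ of
the carousel. No edges enter the carousel, so it moves as in
Lemma~\ref{l:turn}. The players $2,3,5$ never return to their old products, so
each lock moves at most once, to refusal. By Lemma~\ref{l:release} all paths
are finite.

At the end the carousel is in $s^*$ and the locks refuse. The payoffs of the
locks have fallen from $1$ to $0$, those of the spirits from $2$ to $1$, and
those of the machine players from above $K$ to below $K$. Player $1$ does not
use the added product, so the final position is an equilibrium of both
networks.

Now let $w\notin L$, and suppose that an equilibrium $s$ and an expansion show
that the network is vulnerable. All payoffs in $s$ are positive. So the
spirits and the locks use their products, all machine players are held, and
the machine is in $M^0$.

The added product must be an improvement in $s$. This is impossible for a
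spirit or a lock, since all his incoming edges come from users of his own
product. It is impossible for a machine player, since his payoff exceeds $K$
and the third product has support below $K$. So the expansion concerns a
carousel player.

Let the carousel players and the locks move as long as they can. This stops,
because all paths are assumed to be finite. These players receive no edges
from the rest of the network, so their payoffs are now final. Each lock must
have lost payoff, so it refuses. All machine players are then free, and by
Lemma~\ref{l:release} the path cannot end. This is a contradiction.
\end{proof}

\subsection{Fragile and unsafe networks}

From now on $\theta=4K$. Put $X_1=A$, $X_2=B$, $X_3=C$ and $X_{i+3}=X_i$. A
\defemph{starter of length $\ell$} is a chain of players
$q_0,r_1,z_1,q_1,\dots,r_\ell,z_\ell,q_\ell$ defined as follows.
\begin{itemize}
\item The player $q_0$ has only $B$. He has a bonus $1$ for $B$ and a bonus
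$2$ for the unavailable product $C$.
\item The player $r_i$ is the relay $R(q_{i-1};X_{i+1},X_i)$.
\item The player $z_i$ has only $X_i$, with a bonus $-1$, and an edge of
weight $2$ from $r_i$.
\item For $i\geqslant1$, the player $q_i$ is the relay $R(z_i;X_i,X_{i+2})$.
\end{itemize}
The starter is \defemph{at rest} if every $q_i$ uses $X_{i+2}$, every $r_i$
uses $X_{i+1}$, and every $z_i$ refuses. Let $\bar s$ denote the position in
which the spirits use their products, the starter is at rest, and the machine
is in $M^0$.

Suppose that in $\bar s$ we give $C$ to $q_0$, or take $B$ away from $r_1$. In
the first case $q_0$ adopts $C$, and in the second $r_1$ may first refuse.
Apart from this, the only moves in the starter are that $r_i,z_i,q_i$ adopt
$X_i$, one after another along the chain.

Take the spirits, the machine and a starter of length $3$. Consider a machine
player who uses $X_a$ in $M^0$ and whose other product is $X_b$, where
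$a,b\in\{1,2,3\}$. Give him additional edges of weight $K$ from $\alpha_{X_a}$
and from $z_b$. While the spirits use their products, he is free if $z_b$ uses
$X_b$, and held otherwise. This remains true if an expansion lets $z_b$ use
another product.

\begin{lemma}\label{l:redfra}
If $w\notin L$, this network is fragile and unsafe. If $w\in L$, it is
neither.
\end{lemma}

\begin{proof}
The position $\bar s$ is an equilibrium. Let $w\notin L$, and make either of
the two modifications above. At the end of a finite path every $z_i$ would use
$X_i$, so all machine players would be free. Lemma~\ref{l:release} excludes
this.

Let $w\in L$. Given any equilibrium $s$ and any expansion or contraction, we
must find a finite path. If at most two products are in use in $s$, let the
player who has lost his product, if there is one, refuse. Then clean the
position and apply Lemma~\ref{l:two}.

Suppose that all three products are in use in $s$. Every player receives total
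weight less than $\theta$ from the players who are not spirits. Hence, in the
original network and in its contractions, a product can be in use in a clean
position only if both its spirits use it. So all spirits use their products in
$s$. Going along the chain, we see that the starter is at rest. Then the
machine players are held, and $s=\bar s$. There are three cases, according to
the modified player.

\emph{A spirit.} An expansion leaves $\bar s$ an equilibrium. After a
contraction the spirit refuses, cleaning removes his product, and
Lemma~\ref{l:two} applies.

\emph{A machine player.} Whatever he does, all other players keep playing best
responses. Once he plays a best response, the path ends.

\emph{A player of the starter.} Let the players of the starter move to best
responses in the order of the chain. They receive edges only from the spirits
and from their predecessors, so they never move again. The machine is still in
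$M^0$, and each of its players is now permanently held or permanently free. By
Lemma~\ref{l:release} every continuation is finite.
\end{proof}

\subsection{Ineffective networks}

Take the spirits, the machine and a starter of length $6$. Add an edge of
weight $2$ from $z_i$ to $r_i$ for every $i$. Add edges of weight $1$ from
$z_2$ to $q_0$, and from $z_i$ to both spirits of $X_i$ for $i=1,2,3$.

A machine player who uses $X_a$ in $M^0$ and whose other product is $X_b$,
where $a,b\in\{1,2,3\}$, now gets three additional edges. They have weight $K$
from $\alpha_{X_a}$, weight $K$ from $z_a$, and weight $2K$ from $z_{b+3}$.

\begin{lemma}\label{l:redine}
This network is ineffective if and only if $w\in L$.
\end{lemma}

\begin{proof}
The position $\bar s$ is an equilibrium. Take $B$ away from $r_1$. The new
edges inside the starter only reinforce choices already made, so the players
$z_1,\dots,z_6$ still adopt their products in this order and keep them. A
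machine player is held until $z_{b+3}$ moves. From then on he is free, with
extra support $2K$ for both products. By Lemma~\ref{l:release}, all paths are
finite if $w\in L$, and all are infinite if $w\notin L$.

If $w\in L$, the payoffs change as follows, where $i\geqslant1$.
\begin{center}
\begin{tabular}{l|ccccc}
 & spirits and $q_0$ & $r_i$ & $z_i$ & $q_i$ & machine players\\ \hline
in $\bar s$ & 1 & 3 & 0 & 2 & less than $2K$\\
at the end & 2 & 4 & 1 & 3 & more than $2K$
\end{tabular}
\end{center}
The removed product would have value $3<4$ for $r_1$. So the final position is
an equilibrium of both networks, and the network is ineffective.

Now let $w\notin L$, and suppose that an equilibrium $s$ and a contraction
show that the network is ineffective. All final payoffs are then positive. In
particular, the contraction does not concern a player with only one product.

If one spirit of a product refused in $s$, the other would refuse too, and
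neither could ever improve, since their support would be at most $1<\theta$.
So all spirits use their products in $s$.

The payoff of $z_i$ never exceeds $1$, and it would equal $1$ in $s$ if $r_i$
used $X_i$ there. Since $z_i$ must gain, $r_i$ uses $X_{i+1}$ in $s$ and $z_i$
refuses. It follows that the starter is at rest and the machine players are
held. Thus $s=\bar s$.

Finally, $z_1$ can gain only if $r_1$ adopts $A$. Until then the values of $B$
and $A$ for $r_1$ are $3$ and $2$. So the contraction must be the one that
takes $B$ away from $r_1$. For this contraction all paths are infinite, a
contradiction.
\end{proof}

In all three networks the prices are equal, and the weights and prices are
integers of size $O(K)$, which is polynomial in the number of players. Since
PSPACE is closed under complement, Lemmas~\ref{l:redvul}, \ref{l:redfra}
and~\ref{l:redine} complete the proof of Theorem~\ref{th:pspace}.

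\begin{thebibliography}{9}

\bibitem{AMS} K.~R. Apt, E. Markakis, S. Simon.
Paradoxes in social networks with multiple products. arXiv:1301.7592.

\bibitem{AS} K.~R. Apt, S. Simon.
Social network games with obligatory product selection. arXiv:1305.5050.

\bibitem{braess} D. Braess.
\"Uber ein Paradoxon aus der Verkehrsplanung.
\emph{Unternehmensforschung} 12 (1968), 258--268.

\bibitem{orponen} P. Orponen.
Computing with truly asynchronous threshold logic networks.
\emph{Theoretical Computer Science} 174 (1997), 123--136.

\bibitem{RN} M.~A. Raskin, N.~S. Nikitenkov.
Paradoxical examples of social networks games with product choice.
arXiv:1608.08859.

\bibitem{savitch} W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences} 4 (1970), 177--192.

\bibitem{SA} S. Simon, K.~R. Apt.
Social network games. arXiv:1211.5938.

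\bibitem{sutherland} I.~E. Sutherland.
Micropipelines. \emph{Communications of the ACM} 32 (1989), 720--738.

\end{thebibliography}

\end{document}
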